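# The Exact Recovery Threshold of Large Step Sizes in Diagonal Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A large step size restricts gradient descent to minima whose top Hessian eigenvalue is small. For diagonal linear networks on non-centered data, this was known to give approximate sparse recovery, assuming convergence. We determine when it gives exact recovery.

For noiseless Gaussian data in dimension $d$, with mean $\mu$ and unit variance, the flattest minimum recovers a $k$-sparse target with a sharp transition at $2\kappa\log(d/\kappa)$ samples. Here $\kappa$ is an explicit function of $\mu$ and the target. We assume $\kappa\le d^{1-c}$ and a balance condition, which holds, for example, if $\mu$ is bounded below or the nonzero coefficients have equal magnitude. The threshold matches that of basis pursuit, constant included, exactly when $\mu\sqrt k\to\infty$.

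We also prove that a sufficiently slow, data-dependent warmup makes gradient descent converge with high probability, from any initialization with a density, at step sizes arbitrarily close to the largest stable one. Finally, in two-layer quadratic networks with centered Gaussian inputs, the flattest minima recover a $k$-neuron teacher with positive output weights from $O(d(k+\log^4d))$ noiseless samples.

## 1. Introduction

An underdetermined model can fit its training set in many ways, and the optimizer decides which fit is returned. Diagonal linear networks are a standard setting for studying this decision. With infinitesimal steps, a small initialization leads to the minimum $\ell_1$-norm predictor, while a large one leads to the minimum $\ell_2$-norm predictor, which cannot exploit sparsity (Woodworth et al., 2020).

Nacson, Ravichandran, Srebro and Soudry (2022) found that a large step size can replace a small initialization when the data have a nonzero mean $\mu$. They showed that the flattest minimum, the last to remain stable as the step size grows, minimizes the $\ell_1$ norm up to a factor of order $1+\mu^{-2}$. This gives small test error from $k(1+\mu^{-2})^2$ samples, up to logarithms. As they point out, such a comparison cannot give exact recovery. They also leave the convergence of gradient descent (GD) as an assumption.

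Is the step size, then, a full substitute for $\ell_1$ regularization, and how large must the mean be? Our main result locates the transition to exact recovery, with its leading constant, at

$$N^*=2\kappa\log(d/\kappa).$$

For targets whose nonzero entries have equal magnitude, and for $\kappa\le d^{1-c}$, there are three regimes.

| Mean | Effective sparsity $\kappa$ | Comparison with basis pursuit |
|---|---|---|
| $\mu^2k\to\infty$ | $(1+o(1))k$ | Same threshold |
| $\mu^2k\asymp1$ | $\Theta(k)$, and at least $k+\mu^{-2}$ | Strictly larger constant |
| $\mu^2k\to0$ | $(1+o(1))\mu^{-8}k^{-3}$ | Larger order |

A vanishing mean is therefore enough. At $\mu=k^{-1/2}$, the earlier bound needs about $k^3$ samples for approximate recovery, whereas $O(k\log d)$ give exact recovery. Below this scale, sparser targets are harder to recover.

After the setup and background (Sections 2 and 3), we reduce flatness of the target to an exact weighted $\ell_1$ condition (Section 4). We then derive the threshold and show that GD with warmup attains it (Section 5). Section 6 treats a nonlinear network in which the activation supplies the mean.

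## 2. Preliminaries: Setup and Stability

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_*$ for the nuclear norm, and $\circ$ for the entrywise product. Powers of vectors are entrywise. "With high probability" (w.h.p.) means with probability tending to one as $d\to\infty$.

Given $X\in\mathbb R^{N\times d}$ and $y\in\mathbb R^N$, the network has parameters $\theta=(u_+,u_-)$, predictor $\beta=u_+^2-u_-^2$, and loss

$$\mathcal L(\theta)=\frac1{2N}\|X\beta-y\|^2.$$

GD is the iteration $\theta\leftarrow\theta-\eta\nabla\mathcal L(\theta)$.

**Definition 2.1.** A *solution* is a point of zero loss. Its *sharpness* is $\lambda_{\max}(\nabla^2\mathcal L)$. It is *$\eta$-stable* if its sharpness is at most $2/\eta$.

Let $a_j$ be column $j$ of $X/\sqrt N$. At a solution, the Hessian has the same nonzero eigenvalues as $4\sum_j(u_{+,j}^2+u_{-,j}^2)a_ja_j^\top$. The sharpness is therefore at least $4\lambda(\beta)$, where

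$$\lambda(\beta)=\lambda_{\max}\Big(\sum_j|\beta_j|a_ja_j^\top\Big),$$

with equality if $u_+\circ u_-=0$. Put $\lambda^*=\min_{X\beta=y}\lambda(\beta)$, and call the minimizers *flattest predictors*. The largest step size admitting a stable solution is $\eta^*=1/(2\lambda^*)$.

When $y=X\beta^*$, *exact recovery* means that $\beta^*$ is the only flattest predictor. We write $S$ for its support, $k=|S|\ge1$, $s_i=\operatorname{sign}\beta_i^*$ and $b_i=|\beta_i^*|$.

## 3. Background: Flatness, Sparsity and Large Steps

**Recovery.** For centered Gaussian designs and sublinear sparsity, basis pursuit ($\ell_1$ minimization) has threshold $2k\log(d/k)$ (Donoho & Tanner, 2009). Ding et al. (2022) proved exact low-rank recovery, including in quadratic networks, when flatness is measured by the trace of the Hessian.

Full-batch GD constrains only the top eigenvalue. For diagonal networks on centered data, this behaves like the $\ell_\infty$ norm and is too weak to ensure generalization (Wu & Su, 2023; see also Matveev et al., 2025). Large steps can even harm sparse recovery (Even et al., 2023). Sanyal et al. (2026) give a recovery condition in terms of quantities accumulated along a trajectory that is assumed to converge. We know of no earlier sharp recovery threshold for the top eigenvalue.

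**Convergence.** Warmup is observed to reduce sharpness (Gilmer et al., 2021; Kalra & Barkeshli, 2024), through the self-stabilization mechanism of Damian et al. (2023). MacDonald et al. (2025) and MacDonald & Vidal (2026) prove convergence at the edge of stability near flat minima, under geometric assumptions. Our application needs a statement that starts from an arbitrary initialization scale, which we prove in Section 5.

## 4. Flatness of the Target Is Exactly a Weighted $\ell_1$ Condition

The following lemma combines first-order eigenvalue perturbation with the usual dual certificate for $\ell_1$ minimization (Fuchs, 2004).

**Lemma 4.1.** *Suppose the top eigenvalue of $\sum_{i\in S}b_ia_ia_i^\top$ is simple, with eigenvector $q$. Put $c_j=\langle a_j,q\rangle^2$.*

*(a) The target is a flattest predictor if and only if some $\nu\in\mathbb R^N$ satisfies*

$$\langle a_i,\nu\rangle=s_ic_i\quad(i\in S),\qquad|\langle a_j,\nu\rangle|\le c_j\quad(j\notin S).\tag{1}$$

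*(b) If these inequalities are strict and $(a_i)_{i\in S}$ are linearly independent, there is a data-dependent constant $C$ such that*

$$\|\beta-\beta^*\|\le C\big(\lambda(\beta)-\lambda^*\big)\quad\text{whenever }X\beta=y.\tag{2}$$

The vector $q$ leans toward the support columns, so the true coordinates tend to be penalized more than the others. The threshold measures the cost of this effect.

## 5. When Does the Largest Step Size Recover the Target Exactly?

Let the entries of $X$ be independent $\mathcal N(\mu,1)$ variables with $\mu>0$, and let $y=X\beta^*$ for a deterministic target. Other variances follow by rescaling. Define

$$t_i=\frac{b_i}{\Lambda-b_i}\quad(i\in S),$$

where $\Lambda>\max_ib_i$ is the unique value for which $\sum_it_i=\mu^{-2}$. The average of the $t_i$ is $\bar t=1/(\mu^2k)$. We will see that coordinate $i$ has approximately $(1+t_i)^2$ times the weight of a typical coordinate outside $S$.

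**Definition 5.1 (Effective sparsity).** For $\omega\in\{\pm1\}$ and $h,\tau\in\mathbb R$, let

$$D_\omega(h,\tau)=2\tau-\tau^2-\omega h,$$

$$\bar\psi_\omega(h,\tau)=\left(\frac{\omega h-2\tau}{\mu},\ \Big(\omega\big(s_i(1+t_i)^2-h\big)-2\tau t_i\Big)_{i\in S}\right)\in\mathbb R^{1+k}.$$

The effective sparsity is

$$\kappa=\inf_{|h|<1}\ \max_{\omega=\pm1}\ \inf_{\tau:\,D_\omega(h,\tau)>0}\frac{\|\bar\psi_\omega(h,\tau)\|^2}{D_\omega(h,\tau)^2}.\tag{3}$$

**Lemma 5.2.** *With $B=\sum_i(1+t_i)^4$ and $B'=\sum_it_i(1+t_i)$,*

$$\mu^{-2}+\sum_i\max(1,t_i)^4\ \le\ \kappa\ \le\ \big(\sqrt B+2\sqrt{B'}\big)^2.$$

*In particular, $B/16\le\kappa\le9B$.*

We consider sequences of problems with $d\to\infty$, in which $N$, $k$, $\mu$ and $\beta^*$ may all vary.

**Assumption 5.3.** For fixed $c_0,C_0>0$, we have $\kappa\le d^{1-c_0}$ and the balance condition $\max_it_i\le C_0(1+\bar t)$.

The balance condition holds in each of these cases:

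- $\mu$ is bounded below or $k$ is bounded, since $\max_it_i\le\mu^{-2}=k\bar t$.
- The magnitudes $b_i$ are equal, since then $t_i=\bar t$.
- $\mu^2\|\beta^*\|_1\ge2\|\beta^*\|_\infty$, since $\Lambda\ge\mu^2\|\beta^*\|_1$ then gives $t_i\le1$.

**Theorem 5.4 (Exact recovery threshold).** *Under Assumption 5.3, let $N^*=2\kappa\log(d/\kappa)$.*

*(a) If $\liminf N/N^*>1$, then w.h.p. exact recovery holds, and so does (2).*

*(b) If $0<\liminf N/N^*\le\limsup N/N^*<1$, then w.h.p. $\beta^*$ is not a flattest predictor.*

**How much mean is needed.** If $\mu^2k\to\infty$, the $t_i$ are bounded and sum to $o(k)$, so Lemma 5.2 gives $\kappa/k\to1$. Conversely, $\kappa/k\ge1+\bar t$. Under Assumption 5.3, the threshold is therefore asymptotic to $2k\log(d/k)$ if and only if $\mu\sqrt k\to\infty$. The other rows of the table follow from Lemma 5.2 with $t_i=\bar t$.

**From minima to gradient descent.** The next theorem supplies, for a staircase warmup, the convergence and stability that Nacson et al. (2022) assume. It requires no statistical model.

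**Theorem 5.5.** *Suppose $y\ne0$ and $X\beta=y$ is solvable. Let the initialization have any density on $\mathbb R^{2d}$, and let $\delta>0$. For all but finitely many $\eta\in(0,\eta^*)$, there is a nondecreasing step size schedule, equal to $\eta$ after finitely many iterations, under which GD converges to an $\eta$-stable solution with probability at least $1-\delta$.*

The schedule depends on the data and the initial distribution, but not on the sampled initialization. We do not bound its length.

**Corollary 5.6.** *In case (a) of Theorem 5.4, w.h.p. over the data, the limit in Theorem 5.5 satisfies*

$$\|\beta-\beta^*\|\le C\,(\eta^*/\eta-1),$$

*where $C$ depends on the data but not on $\eta$ or the initialization. In case (b), w.h.p. all $\eta$-stable solutions stay a positive, data-dependent distance from $\beta^*$ as $\eta\uparrow\eta^*$.*

*Proof.* Stability gives $\lambda(\beta)\le\lambda^*\eta^*/\eta$. In case (a), apply (2). In case (b), use $\lambda(\beta^*)>\lambda^*$ and the continuity of $\lambda$. ∎

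## 6. The Effect of a Nonlinear Activation

Nacson et al. (2022, Remark 4.3) motivate non-centered data by noting that hidden features can have nonzero mean even when the inputs do not. We show that this is enough to learn features exactly. Consider the network

$$f_\theta(x)=\|U^\top x\|^2-\|V^\top x\|^2=x^\top Mx,\qquad M=UU^\top-VV^\top,$$

with $U,V\in\mathbb R^{d\times m}$ and the squared loss. As before, $\eta^*$ is $2$ divided by the least sharpness of a solution.

**Theorem 6.1.** *Let $x_n\sim\mathcal N(0,I_d)$ be independent and $y_n=x_n^\top M^*x_n$, where $M^*\succeq0$ has rank $k\ge1$. There is an absolute constant $C$ such that, if $N\ge Cd(k+\log^4d)$, the following holds w.h.p. For every width $m\ge k$ and every $\eta>0$, each $\eta$-stable solution satisfies*

$$\|M-M^*\|_*\le32\,(\eta^*/\eta-1)\,\|M^*\|_*.$$

*In particular, every flattest solution computes the teacher exactly.*

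The teacher has order $dk$ degrees of freedom, so the sample size is optimal apart from the logarithmic term. It does not depend on the width or the teacher's condition number. This theorem concerns stable solutions; we do not prove that GD converges in this model.

## 7. Proof Outline for the Threshold

Write $a_j=\mu e+\zeta_j$, where $e=\mathbf 1/\sqrt N$ and $\zeta_j\sim\mathcal N(0,I/N)$. Normalize $q$ so that $\mu\langle q,e\rangle=1$. Within the span of $e$ and the support columns, the equalities in (1) leave a single free parameter, $h=\mu\langle\nu,e\rangle$. The inequalities become

$$|h+\langle\nu,\zeta_j\rangle|\le(1+\langle q,\zeta_j\rangle)^2.$$

They fail on two parabolic regions, one for each sign $\omega$. The parameter $\tau$ indexes the tangent planes of these regions. Asymptotically, $\kappa^{-1/2}$ is the largest radius of a centered ball that avoids both, for the best choice of $h$.

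The regions depend on at most three directions. In those directions, the points $\zeta_j$ densely fill a ball of radius $\sqrt{2\log(d/\kappa)/N}$. If this ball is smaller than the safe one, the few violations can be repaired using the remaining directions. If it is larger, there are too many violations to repair.

## 8. Conclusion

For noiseless Gaussian data under Assumption 5.3, the largest stable step size recovers a sparse target exactly, at an explicit threshold. Any mean much larger than $k^{-1/2}$ makes it as sample-efficient as basis pursuit, and warmup makes the conclusion independent of the initialization scale.

Failure of exact recovery does not imply large error, and we do not determine the error below the threshold. Linear sparsity, label noise, the required warmup length and convergence for quadratic networks are also not covered.

## A. Proofs of Lemmas 4.1 and 5.2

### A.1. Proof of Lemma 4.1

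Take $\|q\|=1$. Then $\lambda(\beta)\ge\sum_jc_j|\beta_j|$, with equality at $\beta^*$. Since the top eigenvalue is simple, for any direction $z$ and small $\epsilon>0$,

$$\lambda(\beta^*+\epsilon z)=\lambda(\beta^*)+\epsilon\Big(\sum_{i\in S}s_ic_iz_i+\sum_{j\notin S}c_j|z_j|\Big)+O(\epsilon^2).$$

Thus $\beta^*$ minimizes $\lambda$ over the interpolators exactly when it minimizes $\sum_jc_j|\beta_j|$ over them. The optimality condition for the latter problem is (1).

For (b), let $z\in\ker X$. By (1),

$$\lambda(\beta^*+z)-\lambda(\beta^*)\ge\sum_{j\notin S}\big(c_j-|\langle a_j,\nu\rangle|\big)|z_j|.$$

The coefficients are positive, and $z_S$ is a linear function of $z_{S^c}$ by linear independence. This gives (2). ∎

### A.2. Proof of Lemma 5.2

For the upper bound, take $h=0$ and $\tau=1$, and use the triangle inequality.

For the lower bound, fix $h$ and choose $\omega$ with $\omega h\ge0$. If $D=D_\omega(h,\tau)>0$, then $0<\tau<2$ and $D\le D_0:=2\tau-\tau^2\le1$. The first coordinate of $\bar\psi_\omega$ has magnitude $(\tau^2+D)/\mu\ge D/\mu$. With $v_i=1+t_i$, coordinate $i$ equals

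$$(v_i-\tau)^2+D\ \text{ if }\omega s_i=1,\qquad-\big(v_i^2+|h|+2\tau(v_i-1)\big)\ \text{ if }\omega s_i=-1.\tag{4}$$

The first expression is at least $D$. It is also at least $t_i^2D$, because $D\le D_0$ and

$$(v_i-\tau)^2+D_0-t_i^2D_0=(v_i-t_i\tau)^2\ge0.$$

The second has magnitude at least $v_i^2$. Both magnitudes are therefore at least $D\max(1,t_i)^2$. Summing squares proves the bound. ∎

## B. Proof of Theorem 5.4

We use standard Gaussian concentration and singular value bounds (Vershynin, 2018). Constants may depend on Assumption 5.3 and on the limits of $N/N^*$. Put $T=1+\max_it_i$. In both cases of the theorem,

$$\kappa\asymp B\asymp kT^4,\qquad N\gtrsim kT^4\log d.\tag{5}$$

Rescale $\beta^*$ so that $\Lambda=1$. Then $b_i=t_i/(1+t_i)\le1-1/T$. By passing to subsequences, we may assume that either $\bar t\to0$ or $\inf\bar t>0$. Keep $e$ and $\zeta_j$ from Section 7.

### B.1. The top eigenvector

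**Lemma B.1.** *W.h.p. the top eigenvalue of $K=\sum_{i\in S}b_ia_ia_i^\top$ is simple and has an eigenvector $q$ with $\langle q,e\rangle=1/\mu$. The vector $v=(\langle a_i,q\rangle)_{i\in S}$ satisfies*

$$\|v-(1+t)\|=o_P(T\sqrt k),\qquad\|v\|_\infty\lesssim T,\qquad\|q\|^2\lesssim\min(1,\bar t)B.$$

*Proof.* Write $a_i=m_ie+g_i$, where $g_i\perp e$, $m_i=\mu+\xi_i/\sqrt N$, and the $\xi_i$ are standard Gaussians. Let $G$ have columns $g_i$, and put

$$W=G^\top G,\qquad K_\perp=\sum_ib_ig_ig_i^\top,\qquad\epsilon=\sqrt{kT/N}.$$

By (5), $T\epsilon\lesssim(\log d)^{-1/2}$. Also $1/(\mu\sqrt N)\le\epsilon$. Since $\sum_it_i=\mu^{-2}$,

$$\Delta:=\max\Big\{\|W-I\|,\ \Big|\sum_im_i^2t_i-1\Big|\Big\}=O_P(\epsilon).$$

In particular, w.h.p. $\Delta\le1/(4T)$ and $\|K_\perp\|\le1-3/(4T)$.

*The eigenvalue.* The Gram matrix of the support columns is $W+mm^\top$. Hence at most one eigenvalue of $K$ exceeds $\|K_\perp\|$, and $z>\|K_\perp\|$ is an eigenvalue exactly when

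$$m^\top\big(z\operatorname{diag}(b)^{-1}-W\big)^{-1}m=1.$$

At $z=1+\Delta$, the matrix being inverted is at least $(1+\Delta)\operatorname{diag}(t)^{-1}$, so the left side is at most one. At $z=1-\Delta$, it is positive definite and at most $(1-\Delta)\operatorname{diag}(t)^{-1}$, so the left side is at least one. The top eigenvalue $\hat\lambda$ is therefore simple, with $|\hat\lambda-1|\le\Delta$. Its eigenvector is not orthogonal to $e$, because $\hat\lambda>\|K_\perp\|$.

*The Euclidean bound.* With the stated normalization, the eigenvector equation gives

$$q=e/\mu+G(b\circ v)/\hat\lambda,\qquad v=m/\mu+W(b\circ v)/\hat\lambda.\tag{6}$$

Since $(1-b_i)(1+t_i)=1$,

$$(1-b)\circ\big(v-(1+t)\big)=\frac{\xi}{\mu\sqrt N}+(W/\hat\lambda-I)(b\circ v).$$

Thus $\|v-(1+t)\|\le O_P(T\epsilon)(\sqrt k+\|v\|)$. As $T\epsilon\to0$ and $\|1+t\|\le T\sqrt k$, the first bound follows.

*The entrywise bound.* We use a leave-one-out argument, in the style of Ma et al. (2020). Define

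$$K_i=K_\perp-b_ig_ig_i^\top,\qquad R_i(z)=(z-K_i)^{-1},\qquad p_i=\sum_{l\ne i}b_lm_lg_l/\mu.$$

Equation (6) gives $(\hat\lambda-K_i)(q-e/\mu)=b_iv_ig_i+p_i$, and hence

$$v_i=\frac{m_i/\mu+g_i^\top R_i(\hat\lambda)p_i}{1-b_ig_i^\top R_i(\hat\lambda)g_i}.$$

By Sherman–Morrison, the reciprocal of the denominator is $1+b_ig_i^\top(\hat\lambda-K_\perp)^{-1}g_i\lesssim T$.

W.h.p. $\max_i|m_i/\mu|\lesssim1$, and so $\max_i\|p_i\|\lesssim\sqrt k$. Put $z_0=1-1/(4T)\le\hat\lambda$. When $\|K_i\|\le1-3/(4T)$,

$$\sup_{z\ge z_0}|g_i^\top R_i(z)p_i|\le\int_{z_0}^\infty|g_i^\top R_i(z)^2p_i|\,dz.$$

The vector $g_i$ is independent of $(K_i,p_i)$. Conditionally on this pair, the integral has sub-Gaussian norm $O(T\|p_i\|/\sqrt N)$. By a union bound, all these integrals are $O(T\sqrt{k\log d/N})=O(1)$ w.h.p. Therefore $\|v\|_\infty\lesssim T$.

Finally, (6) and $b_i^2\le\min(1,t_i)$ give

$$\|q\|^2\lesssim k\bar t+T^2k\min(1,\bar t)\lesssim\min(1,\bar t)B.\qquad∎$$

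### B.2. The geometry of a certificate

Let $E$ be the span of $e$ and $(\zeta_i)_{i\in S}$; it contains $q$. The Gram matrix of these $k+1$ vectors is $I+o_P(1)$ in operator norm. So, uniformly over $z\in E$, the norm of $z$ is $1+o_P(1)$ times the norm of

$$[z]=\big(\langle z,e\rangle,(\langle z,\zeta_i\rangle)_{i\in S}\big).$$

We have $[q]=(1/\mu,v-1)$. The equalities in (1) hold exactly when $\nu=\nu(h)+\nu'$, where $h\in\mathbb R$, $\nu'\perp E$, and $\nu(h)\in E$ is defined by $[\nu(h)]=(h/\mu,\ s\circ v^2-h)$. Set

$$\psi_\omega(h,\tau)=\omega\nu(h)-2\tau q,\qquad F_\omega(z)=\omega\big(h+\langle\nu(h),z\rangle\big)-(1+\langle q,z\rangle)^2.$$

Expanding the square shows that, for every $\tau$,

$$-F_\omega(z)=D_\omega(h,\tau)-\langle\psi_\omega(h,\tau),z\rangle+(1+\langle q,z\rangle-\tau)^2.\tag{7}$$

Writing $\zeta_j'$ for the projection of $\zeta_j$ on $E^\perp$, we also have

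$$\omega\langle a_j,\nu\rangle-c_j=F_\omega(\zeta_j)+\omega\langle\zeta_j',\nu'\rangle.\tag{8}$$

Define $\hat\kappa$ by (3) with $\psi$ in place of $\bar\psi$. Call $(\omega,h,\tau)$ *admissible* if $|h|\le3/2$ and $2\tau-\omega h\ge\tau^2/2$. Admissible triples have $|\tau|\le5$. They include all triples with $|h|\le1$ and $D_\omega\ge0$.

**Lemma B.2.** *We have $\hat\kappa/\kappa\to1$ in probability. W.h.p., uniformly over admissible triples,*

$$\|\psi_\omega(h,\tau)\|\gtrsim\sqrt{\min(1,\bar t)B}\gtrsim\|q\|.\tag{9}$$

*Proof.* The vectors $[\psi_\omega]$ and $\bar\psi_\omega$ have the same first coordinate. By Lemma B.1, their remaining blocks differ by $o_P(\sqrt B)$, uniformly over admissible triples.

Since $B\ge k(1+\bar t)^4$, we have $\|1+t\|\le(kB)^{1/4}\le\sqrt B/(1+\bar t)$. The remaining block of $\bar\psi_\omega$ therefore has norm at least

$$\sqrt B\left(1-\frac{\max(|h|,2|\tau|)}{1+\bar t}\right).$$

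This is at least $\sqrt B/2$ if $\bar t\ge19$ or $\max(|h|,2|\tau|)\le1/2$. Otherwise $B\lesssim k$, and admissibility gives $2\tau-\omega h\ge1/128$, as one sees by separating $|\tau|\ge1/8$ from $|\tau|<1/8$. The first coordinate then has magnitude at least $\sqrt{k\bar t}/128$. This proves the first inequality of (9), for both $\psi$ and $\bar\psi$. The second is in Lemma B.1.

If $\inf\bar t>0$, it follows that $\|\psi_\omega\|=(1+o_P(1))\|\bar\psi_\omega\|$ uniformly, so $\hat\kappa/\kappa\to1$.

If $\bar t\to0$, then $B/k\to1$, $\kappa/k\to1$, $\|q\|^2=o_P(k)$ and $\|v-1\|_1=o_P(k)$. Taking $(h,\tau)=(0,1)$ gives $\hat\kappa\le(1+o_P(1))k$. For the reverse inequality, choose $\omega h\ge0$. Formula (4) holds for $[\psi_\omega]$ with the actual values $v_i$. It shows that coordinate $i$ has magnitude at least $D_\omega(1-6|v_i-1|)_+$. Hence

$$\|[\psi_\omega]\|^2\ge D_\omega^2\big(k-12\|v-1\|_1\big),$$

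and $\hat\kappa\ge(1-o_P(1))k$. ∎

In the next two subsections we condition on the support columns. The other $\zeta_j$ remain independent Gaussians, with independent projections on $E$ and $E^\perp$.

### B.3. Recovery above the threshold

Fix a small $\delta>0$. W.h.p. there are $|h|<1$ and $\tau_+,\tau_-$ such that, for both signs,

$$D_\omega(h,\tau_\omega)\gtrsim1,\qquad\|\psi_\omega(h,\tau_\omega)\|\le(1+\delta)\sqrt\kappa\,D_\omega(h,\tau_\omega).$$

If $\inf\bar t>0$, take near-optimizers in the definition of $\hat\kappa$; the first inequality follows from the second and (9). If $\bar t\to0$, take $h=0$ and $\tau_\pm=1$.

Let $J$ be the set of $j\notin S$ with $\langle\psi_\omega,\zeta_j\rangle>(1-\delta)D_\omega$ for some $\omega$. For small enough $\delta$, the Gaussian tail bound gives

$$\mathbb E|J|\le2d\exp\left(-\frac{(1-\delta)^2N}{2(1+\delta)^2\kappa}\right)\le2d(\kappa/d)^{1+\delta}\le2\kappa d^{-c_0\delta}.$$

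Thus $|J|\log d=o_P(N)$. By (7), every $j\notin S\cup J$ satisfies $c_j-|\langle a_j,\nu(h)\rangle|\gtrsim\delta$.

We now repair the columns in $J$. Since $\|\nu(h)\|^2\lesssim B$, w.h.p. $|\langle a_j,\nu(h)\rangle|\lesssim1$ for all $j\notin S$. The set $J$ depends only on projections on $E$, so the Gram matrix of $(\zeta_j')_{j\in J}$ is $I+o_P(1)$. There is therefore a vector $\nu'$ in their span with

$$\langle a_j,\nu(h)+\nu'\rangle=0\quad(j\in J),\qquad\|\nu'\|^2\lesssim|J|.$$

Given the projections on $E$, this vector is independent of the other $\zeta_j'$. Consequently, w.h.p.

$$\max_{j\notin S\cup J}|\langle\zeta_j',\nu'\rangle|\lesssim\sqrt{|J|\log d/N}=o_P(1).$$

Almost surely $c_j>0$ for all $j\notin S$. Hence $\nu(h)+\nu'$ satisfies (1) strictly, and Lemma 4.1 proves part (a).

### B.4. Failure below the threshold

Let $\mathcal V=\operatorname{span}(q,\nu(0),\nu(1))$ and $\rho=\hat\kappa^{-1/2}$. The function $F_\omega(z)$ depends only on the projection of $z$ on $\mathcal V$. Also $\rho\|q\|\lesssim1$. Fix a small $\delta>0$.

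**Claim.** *For every $h\in\mathbb R$, there are a sign $\omega$ and a ball in $\mathcal V$ of radius $\delta\rho$, contained in $\{\|z\|\le(1+3\delta)\rho\}$, on which $F_\omega>0$.*

First let $|h|<1$. By the definition of $\hat\kappa$, some $\omega$ satisfies $D_\omega(h,\tau)\le\rho\|\psi_\omega(h,\tau)\|$ for all $\tau$. By (7), $-F_\omega(z)=\max_\tau\{D_\omega-\langle\psi_\omega,z\rangle\}$. The expression in braces is concave in $\tau$ and affine in $z$, so the minimax theorem gives

$$\min_{z\in\mathcal V,\ \|z\|\le\rho}-F_\omega(z)=\sup_\tau\big(D_\omega-\rho\|\psi_\omega\|\big)\le0.$$

Since $F_\omega(0)<0$, there is a first zero $z_0$ on the segment from $0$ to a minimizer. Put $\tau=1+\langle q,z_0\rangle$. By (7), $D_\omega=\langle\psi_\omega,z_0\rangle$, and this is the derivative of $F_\omega$ at $z_0$ in direction $z_0$. It is nonnegative, so the triple is admissible.

If $|h|\ge1$, take $\omega=\operatorname{sign}h$, $z_0=0$ and $\tau=1$. This triple is admissible when $|h|\le3/2$. Otherwise $F_\omega(0)>1/2$.

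In all cases $F_\omega(z_0)\ge0$, and

$$F_\omega(z_0+z)=F_\omega(z_0)+\langle\psi_\omega,z\rangle-\langle q,z\rangle^2.$$

Take $z$ within $\delta\rho$ of $2\delta\rho\,\psi_\omega/\|\psi_\omega\|$, using any direction if $\psi_\omega=0$. The linear term is at least $\delta\rho\|\psi_\omega\|$. The quadratic term is at most $9\delta^2\rho^2\|q\|^2$. For small $\delta$, the sum is positive by (9) in the admissible case, and by $F_\omega(0)>1/2$ otherwise. This proves the claim.

Choose $O_\delta(1)$ balls of radius $\delta\rho/2$ in $\{z\in\mathcal V:\|z\|\le(1+3\delta)\rho\}$, such that every ball of radius $\delta\rho$ in this region contains one of them. Since $\dim\mathcal V\le3$ and $N\rho^2\gtrsim1$, the projection of a given $\zeta_j$ falls in each with probability at least

$$c_\delta\exp\big(-(1+3\delta)^2N\rho^2/2\big)\ge c_\delta(\kappa/d)^{1-\delta},$$

provided $\delta$ is small. The expected number of columns in each ball is at least a constant times $\kappa d^{c_0\delta}$, which is much larger than $N$. So w.h.p. every ball receives at least $4N$ columns.

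By Wendel's theorem (1962), $n$ independent standard Gaussian vectors in $\mathbb R^p$ lie in a common closed half-space through the origin with probability $\Pr[\operatorname{Bin}(n-1,\tfrac12)\le p-1]$. This tends to zero when $n\ge4N$ and $p\le N$. Apply it to the $\zeta_j'$ of the columns in each ball. W.h.p., for every ball, every $\nu'\perp E$ and every $\omega$, some column in that ball has $\omega\langle\zeta_j',\nu'\rangle\ge0$.

By the claim and (8), every candidate $\nu(h)+\nu'$ then violates (1). Lemma 4.1 proves part (b). ∎

## C. Proof of Theorem 5.5

Put $w=\theta^2$, $A=[X,-X]/\sqrt N$, $r=Aw-y/\sqrt N$ and $\gamma=2\eta$. One GD step is

$$\theta^+=\theta\circ(1-z),\qquad w^+=w\circ(1-z)^2,\qquad z=\gamma A^\top r.$$

Let $K(w)=A\operatorname{diag}(w)A^\top$. A solution is stable exactly when $\gamma\|K(w)\|\le1$. Constants in this appendix may depend on the data.

### C.1. A Lyapunov function at the edge of stability

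For a positive interpolator $\bar w$, let

$$H_{\bar w}(w)=\sum_i\big(w_i-\bar w_i-\bar w_i\log(w_i/\bar w_i)\big).$$

This is the divergence behind the mirror descent view of diagonal networks (Woodworth et al., 2020; Even et al., 2023). For $\|z\|_\infty<1$, the identity $\sum_i(w_i-\bar w_i)z_i=\gamma\|r\|^2$ gives

$$H_{\bar w}^+-H_{\bar w}=-2\gamma\|r\|^2+\sum_iw_iz_i^2+\sum_i\bar w_i\big(-2z_i-2\log(1-z_i)\big).\tag{10}$$

Also $\gamma\langle r,r^+-r\rangle=\sum_iw_i(-2z_i^2+z_i^3)$, and therefore

$$\sum_iw_iz_i^2=\gamma\|r\|^2+\frac\gamma4\big(\|r^+\|^2-\|r\|^2-\|r+r^+\|^2\big)+\frac12\sum_iw_iz_i^3.$$

Define $\Phi_{\bar w}=H_{\bar w}-\frac\gamma4\|r\|^2$ and the margin $m=1-\gamma\|K(\bar w)\|$. Substitute into (10), and use $\sum_i\bar w_iz_i^2\le\gamma(1-m)\|r\|^2$. For small $r$,

$$\Phi_{\bar w}^+-\Phi_{\bar w}\le-\gamma m\|r\|^2-\frac\gamma4\|r+r^+\|^2+Q+O(\|r\|^4),\tag{11}$$

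where $Q=\sum_i(\tfrac12w_i+\tfrac23\bar w_i)z_i^3$. The margin belongs to the reference point, so the current iterate may be unstable.

**Lemma C.1.** *Fix a compact subset $\mathcal K$ of the open positive orthant and a compact range of positive values of $\gamma$. There are $c,C>0$ with the following property. If $\bar w\in\mathcal K$ interpolates, has margin $m>0$, and $\|w(0)-\bar w\|^2\le cm$, then GD with constant $\gamma$ satisfies*

$$\sup_n\|w(n)-\bar w\|\le C\|w(0)-\bar w\|,\qquad\sum_n\|r(n)\|^2<\infty.$$

*Proof.* Near $\mathcal K$, both $w^+-w$ and $r^+$ are $O(\|r\|)$. Since $Q$ is a cubic form in $r$,

$$Q+Q^+=O\big(\|r+r^+\|\|r\|^2+\|r\|^4\big).$$

Put $\Psi=\Phi_{\bar w}+Q/2$. By (11) and Young's inequality,

$$\Psi^+-\Psi\le-\gamma m\|r\|^2+O(\|r\|^4).$$

Let $\chi^2=\sum_i(w_i-\bar w_i)^2/\bar w_i$. Then $H_{\bar w}=\chi^2/2+O(\chi^3)$ and $\gamma\|r\|^2\le\gamma\|K(\bar w)\|\chi^2\le\chi^2$. Hence $\Psi\asymp\|w-\bar w\|^2$ in a neighborhood of uniform size.

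While $\|w-\bar w\|^2$ is at most a small multiple of $m$, each step decreases $\Psi$ by at least $\gamma m\|r\|^2/2$. For small $c$, induction keeps the orbit in this region and gives both conclusions. ∎

### C.2. Convergence and stability of the limit

**Convergence.** Suppose an orbit stays in a compact subset of the open orthant, has $\|z\|_\infty\le1/2$, and satisfies $\sum_n\|r(n)\|^2<\infty$. The increments of $\log w$ are $-2\gamma A^\top r+O(\|r\|^2)$, so the projection of $\log w$ on $\ker A$ converges. Any two limit points $w',w''$ interpolate, and hence $\langle w'-w'',\log w'-\log w''\rangle=0$. This forces $w'=w''$. Signs do not change, so $\theta$ converges.

**Stability.** We use the standard argument for avoiding unstable points (Lee et al., 2019). Exclude the finitely many $\eta$ for which $I-\eta\nabla^2\mathcal L(0)$ is singular. For other $\eta$, the Jacobian determinant of the GD map is a nonzero polynomial, so preimages of null sets are null.

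At an unstable solution, split the symmetric Jacobian into an expanding part, with eigenvalues of modulus at least $1+3a$ for some $a>0$, and a part of norm at most one. Use the maximum of the two component norms, and take a ball in which the Jacobian varies by at most $a$. Suppose the expanding component dominates the difference of two orbits in this ball. It then continues to dominate, and grows by a factor of at least $1+2a$ per step.

The points whose orbits stay in the ball therefore lie on a Lipschitz graph of positive codimension. Taking a countable cover and preimages shows that the points converging to unstable solutions form a null set.

### C.3. The warmup

Let $\gamma_{\rm f}=2\eta$ be the final value. Since $\eta<\eta^*$, there is a positive interpolator $w^\flat$ with margin $m_0>0$ at $\gamma_{\rm f}$. To obtain one, add the same small constant to $u_+^2$ and $u_-^2$ at a flattest solution.

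Choose $H_0$ so that the initialization lies in $\mathcal K=\{H_{w^\flat}\le H_0\}$ with probability at least $1-\delta/2$. This is a compact convex subset of the open orthant. All step sizes below avoid the finite exceptional set.

**First stage.** Choose $\gamma_0\le\gamma_{\rm f}$ so small that, on $\mathcal K$,

$$\|z\|_\infty\le\tfrac12,\qquad\gamma_0\big(\|K(w)\|+2\|K(w^\flat)\|\big)\le1.$$

Since $-2z-2\log(1-z)\le2z^2$ for $|z|\le1/2$, equation (10) gives $H_{w^\flat}^+-H_{w^\flat}\le-\gamma_0\|r\|^2$. The orbit thus stays in $\mathcal K$ and converges to a stable solution.

**Later stages.** Choose finitely many levels $\gamma_0<\gamma_1<\dots<\gamma_{\rm f}$, with increments at most $\Delta$. Suppose stage $i$ ends with $\Phi_{w^\flat}\le H_0$, within distance $\Delta$ of an interpolator $w^\circ\in\mathcal K$ satisfying $\gamma_i\|K(w^\circ)\|\le1$. Put

$$\alpha=\frac{2\Delta}{\gamma_0m_0},\qquad\bar w=(1-\alpha)w^\circ+\alpha w^\flat.$$

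For small $\Delta$, we have $\bar w\in\mathcal K$. Convexity of the norm gives

$$\gamma_{i+1}\|K(\bar w)\|\le(1-\alpha)(1+\Delta/\gamma_0)+\alpha(1-m_0)\le1-\Delta/\gamma_0.$$

The margin is at least $\Delta/\gamma_0$, while the squared distance from the iterate to $\bar w$ is $O(\Delta^2)$. Lemma C.1 therefore applies for small $\Delta$, uniformly in $i$. If $\gamma_{i+1}$ is held fixed, the orbit stays within $O(\Delta)$ of $w^\circ$ and converges.

Along this orbit $\|r\|=O(\Delta)$. Equation (11), now with reference $w^\flat$ and margin at least $m_0$, shows that $\Phi_{w^\flat}$ does not increase. Raising $\gamma$ does not increase it either. So the limit lies in $\mathcal K$. The iterate at the start of the stage has a density, so the limit is almost surely stable by Section C.2.

Choose the stage lengths successively. Make each long enough that the probability of ending farther than $\Delta$ from the limit is at most $\delta/2$ divided by the number of stages. This maintains the induction. The last stage runs forever, and the total failure probability is at most $\delta$. ∎

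## D. Proof of Theorem 6.1

If $N\ge d^2$, the samples determine $M$ almost surely and the claim is immediate. Assume $N<d^2$, write $\ell=\log d$, and normalize $\operatorname{tr}M^*=1$.

For $p\in\mathbb R^N$, put $A_p=\sum_np_nx_nx_n^\top$. The sharpness of a solution is

$$\mathcal S(\theta)=\frac4N\max_{\|p\|=1}\big(\|A_pU\|_F^2+\|A_pV\|_F^2\big)\ \ge\ \frac4N\max_{\|p\|=1}\|A_pMA_p\|_*.\tag{12}$$

Let $\theta^*=(U_*,0)$, where $U_*U_*^\top=M^*$. Zero columns do not affect sharpness, so take $U_*\in\mathbb R^{d\times k}$. Let $p$ attain the first maximum at $\theta^*$. Then $\mathcal S(\theta^*)=\frac4N\|A_pM^*A_p\|_*$.

### D.1. The weight matrix is well conditioned

**Lemma D.1.** *W.h.p. some scalar multiple of $A_p$ has all its eigenvalues in $[1,4]$.*

*Proof.* Put $\phi_n=x_nx_n^\top U_*$ and $\hat\Sigma=\frac1N\sum_n\phi_n\otimes\phi_n$. Then $p_n$ is proportional to $\langle\phi_n,\hat\Gamma\rangle$, where $\hat\Gamma$ is the top unit eigenvector of $\hat\Sigma$.

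*Population.* Rotate so that $U_*$ is diagonal with entries $\sqrt{b_i}$, where $b_1$ is the largest. For $\Gamma\in\mathbb R^{d\times k}$, let $Y$ be the symmetric part of $U_*\Gamma^\top$. Gaussian fourth moments give

$$\mathbb E\langle\phi,\Gamma\rangle^2=\langle U_*,\Gamma\rangle^2+2\|Y\|_F^2,\qquad\mathbb E\big[\langle\phi,\Gamma\rangle xx^\top\big]=\langle U_*,\Gamma\rangle I+2Y.$$

Thus $\Sigma=\mathbb E\hat\Sigma=U_*\otimes U_*+\Sigma_0$, with $0\preceq\Sigma_0\preceq2b_1I$. Testing with $U_*$ and with the first coordinate shows that the top eigenvalue $\Lambda$ of $\Sigma$ satisfies $\max(1,3b_1)\le\Lambda\le3$. The second eigenvalue is at most $2b_1$, so the gap is at least $1/3$.

Now let $\Gamma$ be the top unit eigenvector, with $\alpha=\langle U_*,\Gamma\rangle>0$. Then $\alpha^2\ge\Lambda-2b_1\ge1/3$. Solving $(\Lambda-\Sigma_0)\Gamma=\alpha U_*$ shows that $\Gamma$ is diagonal, with entries $\alpha\sqrt{b_i}/(\Lambda-2b_i)$. The eigenvalues of $\bar A=\mathbb E[\langle\phi,\Gamma\rangle xx^\top]$ are therefore among $\alpha$ and $\alpha\Lambda/(\Lambda-2b_i)$. They all lie in $[\alpha,3\alpha]$.

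*Sample.* W.h.p. $\|\phi_n\|_F^2\lesssim d\ell$, $\|x_n\|^2\lesssim d$ and $|\langle\phi_n,\Gamma\rangle|\lesssim\ell$ for all $n$. Truncate at these levels, with constants large enough that the resulting bias is $O(d^{-3})$. Matrix Bernstein and Davis–Kahan (Vershynin, 2018) give

$$\|\hat\Sigma-\Sigma\|+\|\hat\Gamma-\Gamma\|_F+\Big\|\frac1N\sum_n\langle\phi_n,\Gamma\rangle x_nx_n^\top-\bar A\Big\|\lesssim\sqrt{d\ell^2/N}.$$

Let $\hat\Gamma_n$ be the top eigenvector with sample $n$ omitted, signed to agree with $\Gamma$. It is independent of $x_n$, so $\langle\phi_n,\hat\Gamma_n\rangle$ has sub-exponential norm $O(1)$. W.h.p. it is $O(\ell)$ for all $n$. The spectral gap gives

$$\|\hat\Gamma-\hat\Gamma_n\|_F\lesssim\|\phi_n\|_F\,|\langle\phi_n,\hat\Gamma_n\rangle|/N.$$

Hence $|\langle\phi_n,\hat\Gamma\rangle|\lesssim\ell(1+d\ell/N)\lesssim\ell$. The errors $\delta_n=\langle\phi_n,\hat\Gamma-\Gamma\rangle$ thus satisfy

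$$\max_n|\delta_n|\lesssim\ell,\qquad\sum_n\delta_n^2\lesssim d\ell^2.$$

A union bound on Gaussian operator norms gives $\|\sum_{n\in I}x_nx_n^\top\|\lesssim d+|I|\ell$ for all index sets $I$. For a fixed small $\epsilon>0$, at most $O(d\ell^2/\epsilon^2)$ indices have $|\delta_n|>\epsilon$. Treating these separately,

$$\Big\|\frac1N\sum_n\delta_nx_nx_n^\top\Big\|\le2\epsilon+O\Big(\frac{d\ell^4}{\epsilon^2N}\Big).$$

For small $\epsilon$ and large $C$, a multiple of $A_p$ is therefore within $\alpha/10$ of $\bar A$. It is positive definite, with condition number at most $3.1/0.9<4$. ∎

### D.2. Recovery

We use the following result of Chen et al. (2015). There are absolute constants such that, if $N\ge C_1dr$, then w.h.p. every symmetric $H$ of rank at most $r$ satisfies

$$c_2\|H\|_F\le\frac1N\sum_{n\le N/2}\big|x_{2n-1}^\top Hx_{2n-1}-x_{2n}^\top Hx_{2n}\big|\le C_2\|H\|_F.$$

For a solution, put $H=M-M^*$, so that $x_n^\top Hx_n=0$ for all $n$. Split $H$ into spectral blocks $H_1,H_2,\dots$ of $r$ eigenvalues each, in decreasing order of magnitude. Then

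$$c_2\|H_1\|_F\le C_2\sum_{j\ge2}\|H_j\|_F\le C_2\|H\|_*/\sqrt r.$$

Hence $\|H\|_F\lesssim\|H\|_*/\sqrt r$. Taking $r$ to be a large multiple of $k$ gives $\sqrt k\,\|H\|_F\le\|H\|_*/64$.

Let $P$ be the multiple of $A_p$ from Lemma D.1, and put $M'=PM^*P$ and $H'=PHP$. Then

$$\|H'\|_*\ge\|H\|_*,\qquad\|H'\|_F\le16\|H\|_F,\qquad\|M'\|_*\le16\|M^*\|_*.$$

Since $M'$ has rank $k$, Mirsky's inequality $\|M'+H'\|_*\ge\sum_i|\sigma_i(M')-\sigma_i(H')|$ gives

$$\|M'+H'\|_*\ge\|M'\|_*+\|H'\|_*-2\sqrt k\,\|H'\|_F\ge\|M'\|_*+\tfrac12\|H\|_*.$$

By (12),

$$\frac{\mathcal S(\theta)}{\mathcal S(\theta^*)}\ge1+\frac{\|M-M^*\|_*}{32\,\|M^*\|_*}.$$

Thus $\theta^*$ is a flattest solution, and $\eta^*=2/\mathcal S(\theta^*)$. For an $\eta$-stable solution, the left side is at most $\eta^*/\eta$, which proves the theorem. ∎
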